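\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{tikz}
\usetikzlibrary{positioning,arrows}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\tikzset{>=stealth',args/.style={circle,draw=black,minimum size=0.85cm}}

\newcommand{\AF}{\mathsf{AF}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}
\newcommand{\lund}{\mathsf{undec}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\Pco}{\Phi_{\mathsf{co}}}

\title{Giant initial sets: a sharp threshold for serialisation and resolution in random argumentation frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

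\begin{document}
\maketitle

\begin{abstract}
Every admissible set of an abstract argumentation framework can be \emph{serialised}, i.\,e., built by repeatedly accepting an initial set of the part that is still undecided \cite{Thimm:2022}. We determine when the steps can be kept small in the random framework on $n$ arguments whose attacks are present independently with probability $c/n$, for fixed $c\neq\e$. For $c<\e$, all complete extensions have serialisations whose step sizes are bounded in probability, and with high probability every argument that lies in no admissible set has a resolution proof of this fact of linear length. For $c>\e$, the grounded extension leaves linearly many arguments undecided. With high probability, all but a number of them that is bounded in probability have two properties. Every serialisation that accepts the argument contains an initial set of linear size, and every resolution proof from the usual labelling encodings that it cannot be accepted has exponential length. Acceptable arguments of this kind exist with probability bounded away from zero, and unacceptable ones with high probability.
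\end{abstract}

\section{Introduction}
An \emph{abstract argumentation framework} \cite{Dung:1995} is a directed graph whose vertices are arguments and whose edges are attacks. Its classical semantics select \emph{admissible} sets, i.\,e., conflict-free sets that counter every attack on their members. One of them, the grounded extension, is found by simple propagation. Deciding whether an argument belongs to any admissible set is \textsf{NP}-complete \cite{Dvorak:2018}, and systems commonly pass this question to a SAT solver \cite{Besnard:2004,Cerutti:2013}.

\emph{Initial sets}, the non-empty minimal admissible sets of Xu and Cayrol \cite{Xu:2016}, connect these two kinds of reasoning. Thimm \cite{Thimm:2022} showed that every admissible set arises by accepting an initial set, deleting it together with the arguments it attacks, and repeating. Grounded propagation is the case in which each step is one unattacked argument. He proposed such \emph{serialisations} as explanations that settle one conflict at a time, and asked whether they can be exploited algorithmically. They have since been used for ranking arguments \cite{Bluemel:2022}, for parallel computation \cite{Bengel:2023}, and in abstract dialectical frameworks \cite{Bengel:2025}. Both the explanatory and the algorithmic use benefit from small steps. A long even cycle shows that the steps can be large, but it says nothing about how often this happens.

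In this paper, we answer this question for the basic model of a sparse random framework, in which each of $n$ arguments has on average $c$ attackers. The answer changes at $c=\e=2.718\ldots$ Below this value, grounded propagation settles all but boundedly many arguments. Above it, propagation stops with a constant fraction of the arguments undecided, as one expects from work on random games \cite{Karp:1981,Holroyd:2021}. Our main finding is that small steps cannot restart it. With high probability, an admissible set exceeds the grounded extension either by boundedly many or by linearly many arguments, so a serialisation has to cross the gap with one \emph{giant initial set}. The same combinatorial fact implies that resolution, and hence a clause-learning SAT solver, needs exponential time to reject any of the undecided arguments, again with boundedly many exceptions. Here and below, ``bounded'' means bounded in probability.

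More precisely, for fixed $c\neq\e$ we contribute the following:
\begin{enumerate}
\item We describe the part of a random framework that the grounded extension leaves undecided (Section~\ref{sec:core}).
\item We show that bounded steps suffice for all complete extensions if $c<\e$. If $c>\e$, we prove the gap above and show that extensions requiring a step of size $\Omega(n)$ exist with probability bounded away from zero (Section~\ref{sec:giant}).
\item We show that, with high probability, the resolution length needed to reject the hardest unacceptable argument in the standard encoding jumps from $O(n)$ to $2^{\Omega(n)}$ at $c=\e$. The lower bound covers all local labelling encodings (Section~\ref{sec:complexity}).
\end{enumerate}
Section~\ref{sec:aa} provides the background and Section~\ref{sec:discussion} discusses related work. The two theorems are proved in the main text and the propositions they rest on in the appendix.

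\section{Abstract Argumentation}\label{sec:aa}
An \emph{abstract argumentation framework} is a pair $\AF=(\A,\R)$ with $\A$ finite and $\R\subseteq\A\times\A$. We write $u\to v$ for $(u,v)\in\R$. For $S\subseteq\A$, let $S^+$ be the set of arguments attacked by a member of $S$ and $S^-$ the set of attackers of members of $S$. The set $S$ \emph{defends} $v$ if $\{v\}^-\subseteq S^+$. It is \emph{admissible} if $S\cap S^+=\emptyset$ and $S^-\subseteq S^+$. An admissible set $E$ is
\begin{itemize}
\item a \emph{complete} extension if it contains every argument it defends,
\item the \emph{grounded} extension if it is the least complete extension,
\item a \emph{preferred} extension if it is maximal among the admissible sets,
\item a \emph{stable} extension if $E\cup E^+=\A$.
\end{itemize}
Preferred and stable extensions are complete \cite{Dung:1995}. We call an argument \emph{rejected} if it lies in no admissible set.

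A \emph{labelling} is a map $L:\A\to\{\lin,\lout,\lund\}$. The label that $L$ \emph{prescribes} for $v$ is $\lin$ if all attackers of $v$ are $\lout$, it is $\lout$ if some attacker is $\lin$, and it is $\lund$ otherwise. The labelling is \emph{legal at} $v$ if $L(v)$ is the prescribed label. Labellings that are legal everywhere correspond bijectively to complete extensions $E$, where $E$ is labelled $\lin$ and $E^+$ is labelled $\lout$ \cite{Caminada:2006}. The remaining arguments are left \emph{undecided} by $E$. The framework they induce is the \emph{reduct} \cite{Baumann:2020}, defined for any $S\subseteq \A$ as the restriction $\AF^S$ of $\AF$ to $\A\setminus(S\cup S^+)$.

\begin{definition}[\cite{Xu:2016,Thimm:2022}]
An \emph{initial set} is a minimal non-empty admissible set. A \emph{serialisation} of $E$ is a sequence $(S_1,\ldots,S_m)$ with union $E$ such that each $S_j$ is an initial set of $\AF^{S_1\cup\ldots\cup S_{j-1}}$.
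\end{definition}

We use two results from \cite{Thimm:2022}. A set has a serialisation if and only if it is admissible (Corollary~1 there), and selecting unattacked arguments until none is left yields the grounded extension (Theorem~4 there).

\begin{definition}
Let $G$ be the grounded extension of $\AF$. The \emph{core} of $\AF$ is $K=\AF^G$. We also write $K$ for its set of arguments.
\end{definition}

Every argument of $K$ has an attacker in $K$, and its other attackers lie in $G^+$. Furthermore,
\begin{align}
\text{if $E$ is admissible in $\AF$, then $E\setminus G$ is admissible in $K$.}\label{eq:restrict}
\end{align}
Indeed, $E\cup G$ is contained in a complete extension, so $E\setminus G\subseteq K$. An attacker of $E$ that lies in $K$ is attacked by $E$ but not by $G$.

\begin{example}\label{ex:one}
The framework $\AF_0$ in Figure~\ref{fig:one} has $G=\{g\}$ and $K=\{a_1,a_2,a_3,a_4,f\}$. The only initial set of the core is $\{a_1,a_3\}$, and $(\{g\},\{a_1,a_3\})$ is a serialisation of the only preferred extension.
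\end{example}

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[node distance=0.7cm]
\node[args](g){$g$};
\node[args,right=of g](h){$h$};
\node[args,right=of h](a1){$a_1$};
\node[args,right=of a1](a2){$a_2$};
\node[args,below=of a2](a3){$a_3$};
\node[args,below=of a1](a4){$a_4$};
\node[args,right=of a2](f){$f$};
\path[->] (g) edge (h) (h) edge (a1) (a1) edge (a2) (a2) edge (a3)
 (a3) edge (a4) (a4) edge (a1) (f) edge (a2) (f) edge[loop right] (f);
\end{tikzpicture}
\end{center}
\caption{$\AF_0$ from Example~\ref{ex:one}.}
\label{fig:one}
\end{figure}

\section{The core of a random framework}\label{sec:core}
From now on, $c>0$ is fixed and $\AF$ is random: $\A=\{1,\ldots,n\}$, and each of the $n^2$ possible attacks is present independently with probability $q=c/n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. A random variable is $O_p(1)$, or \emph{bounded in probability}, if it is w.h.p.\ at most $\omega(n)$ for every function $\omega(n)\to\infty$. All constants may depend on $c$.

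A given argument has no attacker in a given set of $xn$ arguments with probability about $\varphi(x)=\e^{-cx}$. The following elementary facts about this function locate the threshold, cf.\ \cite{Karp:1981,Holroyd:2021}.

\begin{restatable}{lemma}{lemconst}\label{lem:const}
Let $p$ be the fixed point of $\varphi$. If $c<\e$, then $cp<1$ and $p$ is the only fixed point of $\varphi\circ\varphi$. If $c>\e$, then $cp>1$ and $\varphi\circ\varphi$ has exactly three fixed points $x_0<p<y_0$. In that case $\varphi$ exchanges $x_0$ and $y_0$, we have $\varphi(\varphi(x))<x$ on $(x_0,p)$, and
\[\rho:=c\sqrt{x_0y_0}<1.\]
\end{restatable}

These fixed points determine what complete extensions can look like. The \emph{profile} of $E$ is the pair $(|E|/n,\,1-|E^+|/n)$.

\begin{restatable}{proposition}{propcomplete}\label{prop:complete}
Let $c\neq\e$. The number of complete extensions is $O_p(1)$. W.h.p.\ each of them has profile $(p,p)+o(1)$ or, only if $c>\e$, profile $(x_0,y_0)+o(1)$. Those of the first kind leave $O_p(1)$ arguments undecided in total.
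\end{restatable}

In particular, $|K|=O_p(1)$ for $c<\e$. For $c>\e$ the grounded extension is of the second kind, and the core is a large random framework in its own right.

\begin{restatable}{proposition}{propcore}\label{prop:core}
Let $c>\e$. W.h.p.\ $|G|=(x_0+o(1))n$ and $|K|=(y_0-x_0+o(1))n$. Given the set of arguments of $K$, their sets of attackers in $K$ are independent. Each is distributed as a subset of $K$ that contains every element independently with probability $q$, conditioned on being non-empty.
\end{restatable}

Extensions of the first kind occur above the threshold as well.

\begin{restatable}{proposition}{propstable}\label{prop:stable}
Let $c>\e$. The probability that $\AF$ has a stable extension and no self-attack is bounded away from zero as $n\to\infty$.
\end{restatable}

\begin{example}\label{ex:four}
For $c=4$ we have $x_0\approx0.028$, $p\approx0.301$, $y_0\approx0.894$, and $\rho\approx0.63$. The grounded extension contains about $3\%$ of the arguments, the core about $87\%$, and a stable extension about $30\%$.
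\end{example}

We now introduce the structure behind both of our theorems. A label is passed on along a chain of attacks only if no second attacker can interfere at the places where an argument has to be defended.

\begin{definition}
An argument of $K$ is \emph{thin} if it has exactly one attacker in $K$. Consider a path $v_0\to\ldots\to v_\ell$ in $K$ with $\ell\geq1$ whose vertices are distinct, except that $v_0=v_\ell$ is allowed. It is \emph{forcing} if all its inner vertices of even index are thin, or all its inner vertices of odd index are thin.
\end{definition}

We regard a set $H$ of attacks as a graph on their endpoints. The \emph{degree} of a vertex is its in-degree plus its out-degree in $H$, and components are taken without regard to direction.

\begin{definition}\label{def:web}
Let $H$ be a non-empty set of attacks of $K$ and let $B$ be a set of vertices of $H$, called \emph{terminals}. A \emph{node} is a terminal or a vertex of degree at least $3$. The pair $(H,B)$ is a \emph{web} if
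\begin{enumerate}
\item every vertex outside $B$ has degree at least $2$,
\item every component of $H$ contains a node, and
\item every link is a forcing path or consists of two forcing paths with a common first vertex.
\end{enumerate}
Here the \emph{links} are the undirected, possibly closed, paths into which the nodes cut $H$.
\end{definition}

\begin{example}
We continue Example~\ref{ex:one}. All core arguments except $a_2$ are thin. The four-cycle with the terminal $a_1$ is a web. Its only link starts and ends in $a_1$ and is forcing because $a_3$ is thin.
\end{example}

The expected number of forcing paths of length $\ell$ from a core argument decays like $\rho^\ell$. Note that $\rho^2$ is the slope of $\varphi\circ\varphi$ at $x_0$. So the inequality $\rho<1$, which expresses that grounded propagation dies out, also makes long forcing paths rare. For webs this has the following consequences.

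\begin{restatable}{proposition}{propweb}\label{prop:web}
Let $c>\e$. There is $\varepsilon_0>0$ such that the following holds for \emph{small} webs, i.\,e., those with at most $\varepsilon_0n$ attacks.
\begin{enumerate}
\item W.h.p.\ there is no small web without terminals.
\item The number of small webs with exactly one terminal is $O_p(1)$.
\item For every $\lambda>0$ there is $\delta>0$ such that w.h.p.\ every small web with at least $\lambda n$ attacks has more than $\delta n$ terminals.
\end{enumerate}
\end{restatable}

\section{Giant initial sets}\label{sec:giant}
For $c>\e$ we fix two objects for the rest of the paper. The first is the set of \emph{exceptional} arguments
\[\Lambda=\{a\in K\mid (H,\{a\})\text{ is a small web for some }H\}.\]
By Proposition~\ref{prop:web} we have $|\Lambda|=O_p(1)$. The second is a constant $\varepsilon>0$ such that w.h.p.
\begin{align}
\text{every set of at most $\varepsilon n$ arguments receives at most $\varepsilon_0n/2$ attacks.}\label{eq:sparse}
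\end{align}
Such a constant exists. By the Chernoff bound, a given set violates (\ref{eq:sparse}) with probability at most $(2\e c\varepsilon/\varepsilon_0)^{\varepsilon_0n/2}$, which is below $3^{-n}$ for small $\varepsilon$, and there are at most $2^n$ sets.

\begin{definition}
An admissible set $E$ is \emph{tame} if $E\subseteq G\cup\Lambda$ and \emph{wild} if $|E\setminus G|>\varepsilon n$.
\end{definition}

\begin{theorem}\label{th:giant}
If $c<\e$, then every complete extension has a serialisation that consists of unattacked singletons followed by initial sets with at most $|K|=O_p(1)$ arguments in total. If $c>\e$, then w.h.p.
\begin{enumerate}
\item every admissible set is tame or wild,
\item every serialisation of a wild set contains an initial set with at least $\varepsilon n/2$ arguments,
\item every initial set of the core with at most $\varepsilon n$ arguments lies in $\Lambda$ and consists of every second argument of an even cycle, and
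\item every stable extension is wild, and every wild complete extension leaves only $O_p(1)$ arguments undecided.
\end{enumerate}
Moreover, for $c>\e$ wild sets exist with probability bounded away from zero.
\end{theorem}
\begin{proof}
Let $c<\e$ and let $E$ be complete. Serialise $G$ by unattacked arguments and then serialise $E\setminus G$ in $K$, which is possible by (\ref{eq:restrict}). The bound on $|K|$ is part of Proposition~\ref{prop:complete}.

Now let $c>\e$. Consider a non-empty admissible set $S$ of $K$ with $|S|\leq\varepsilon n$, and take $S^-$ within $K$. Let $H_S$ consist of all attacks of $K$ onto $S$ and, for each $u\in S^-$, one attack from $S$ onto $u$. By (\ref{eq:sparse}), $|H_S|\leq\varepsilon_0n$. Every vertex of $H_S$ has positive in-degree, because $K$ has no unattacked argument. Directed paths in $H_S$ alternate between the disjoint sets $S$ and $S^-$, and a member of $S$ with in-degree $1$ in $H_S$ is thin.
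\begin{enumerate}
\item Let $a\in S$. Let $H$ consist of the attacks of $H_S$ onto those vertices from which $a$ can be reached in $H_S$, including $a$ itself. Then $H$ is connected, its vertices have the same in-degree as in $H_S$, and all of them except possibly $a$ have positive out-degree. Take $a$ as the only terminal. Each vertex that is not a node has in-degree and out-degree $1$, so every link is a directed path whose inner vertices from $S$ are thin. Thus $(H,\{a\})$ is a small web, and $S\subseteq\Lambda$. By (\ref{eq:restrict}), this applies to $S=E\setminus G$ whenever $E\not\subseteq G$ is admissible and not wild.
\item The partial unions $E_j=S_1\cup\ldots\cup S_j$ of a serialisation are admissible. Let $E_j$ be the first that is wild. Then $E_{j-1}$ is tame, so $|S_j|>\varepsilon n-|\Lambda|$. W.h.p.\ $|\Lambda|\leq\varepsilon n/2$.
\item Let $S$ be initial. We have seen that $S\subseteq\Lambda$. Take a strongly connected component $X$ of $H_S$ that no attack of $H_S$ enters. It contains a cycle, so $X\cap S\neq\emptyset$. It also contains all attackers of $X\cap S$ and their chosen counter-attackers, so $X\cap S$ is admissible. By minimality $S\subseteq X$, and hence $H_S$ is strongly connected. If it had a vertex of degree at least $3$, then $(H_S,\emptyset)$ would be a small web as in item~1, contrary to Proposition~\ref{prop:web}. So $H_S$ is a directed cycle alternating between $S$ and $S^-$.
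\item We use Propositions~\ref{prop:complete} and~\ref{prop:core}. The profile of a stable extension has equal coordinates, so it is $(p,p)+o(1)$. Since $p>x_0$, the extension is not tame. A wild complete extension has at least $(x_0+\varepsilon-o(1))n$ members, so its profile is $(p,p)+o(1)$ as well.
\end{enumerate}
The last claim follows from item~4 and Proposition~\ref{prop:stable}.
\end{proof}

In other words, above the threshold every serialisation that accepts a non-exceptional core argument contains a giant step. This concerns all serialisations, whether or not they begin with the grounded extension, so no selection function avoids it. Working on strongly connected components in parallel does not split the step either, since an initial set lies within one component \cite[Proposition~1]{Thimm:2022}.

\section{Computational Complexity}\label{sec:complexity}
Theorem~\ref{th:giant} is about explaining why an argument is accepted. We now turn to proving that an argument is rejected. A \emph{resolution refutation} of a set of clauses derives the empty clause by the rule that infers $D\vee D'$ from $D\vee x$ and $D'\vee\neg x$. Its \emph{length} is its number of clauses. A run of a clause-learning SAT solver on an unsatisfiable input yields a refutation whose length is polynomial in the running time \cite{Beame:2004}.

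We use variables $i_v$, $o_v$, $d_v$, which state that $v$ is labelled $\lin$, $\lout$, $\lund$, respectively. The standard encoding $\Pco$ of complete semantics, cf.\ \cite{Besnard:2004,Cerutti:2013}, has for each argument $v$ the clauses
\[\neg i_v\vee\neg o_v,\qquad i_v\vee\bigvee_{u\to v}\neg o_u,\qquad \neg o_v\vee\bigvee_{u\to v}i_u\]
and for each attack $u\to v$ the clauses $\neg i_u\vee o_v$ and $\neg i_v\vee o_u$. An argument $a$ is rejected if and only if $\Pco\wedge i_a$ is unsatisfiable. Our lower bound does not depend on this choice of clauses.

\begin{definition}
A set of clauses is a \emph{local encoding} if for each of its clauses there is an argument $v$ such that the clause mentions only $v$ and attackers of $v$, and is satisfied by every labelling that is legal at $v$. It is a \emph{two-valued local encoding} if the latter is required only of \emph{two-valued} labellings, i.\,e., those that do not use $\lund$.
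\end{definition}

The encoding $\Pco$ is local, and so are its variants for admissible sets. The usual encoding of stable semantics, with the clauses $\neg i_u\vee\neg i_v$ for $u\to v$ and $i_v\vee\bigvee_{u\to v}i_u$, is two-valued local.

The next result is deterministic. It says that a minimal set of legality conditions that excludes some labels on $B$ has the shape of a web.

\begin{restatable}{proposition}{proprepair}\label{prop:repair}
Let $T,B\subseteq K$ with $T\neq\emptyset$. Suppose that for every $v\in T$ there is a labelling $L_v$ of $K$ that is legal on $T\setminus\{v\}$ such that no labelling that agrees with $L_v$ on $B$ is legal on $T$. Then there is a web $(H,B')$ with $B'\subseteq B$ and $|H|\geq|T|$ all of whose attacks end in $T$. The same holds with two-valued labellings throughout, provided that $K$ has no odd cycle of thin arguments.
\end{restatable}

A lower bound on refutations is of interest only if there is something to refute.

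\begin{restatable}{proposition}{proprejected}\label{prop:rejected}
Let $c>\e$. For every $\xi>0$ there is $\eta>0$ such that, for large $n$, with probability at least $1-\xi$ the set $K\setminus\Lambda$ contains at least $\eta n$ rejected arguments.
\end{restatable}

Finally, we use the theorem of Ben-Sasson and Wigderson \cite{BenSasson:2001}: if a set of clauses over $\nu$ variables with at most $w_0$ literals each has a refutation of length $s$, then it has a refutation in which every clause has at most $w_0+O(\sqrt{\nu\log s})$ literals.

\begin{theorem}\label{th:resolution}
If $c<\e$, then w.h.p.\ $\Pco\wedge i_a$ has a resolution refutation of length $O(n)$ for every rejected argument $a$. If $c>\e$, then there is $\gamma>0$ such that w.h.p.
\begin{enumerate}
\item for every local encoding $\Phi$ and every $a\in K\setminus\Lambda$, the formula $\Phi\wedge i_a$ has no resolution refutation of length less than $2^{\gamma n}$,
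\item the same holds for two-valued local encodings, unless $K$ has an odd cycle of thin arguments, and
\item some $a\in K\setminus\Lambda$ is rejected.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c<\e$. Following a serialisation of $G$, we derive the units $i_v,\neg o_v$ for $v\in G$ and $o_v,\neg i_v$ for $v\in G^+$. Resolving them with the clauses of the core arguments gives the encoding $\Pco$ of $K$. This takes $O(n+|\R|)$ steps, and $|\R|=O(n)$ w.h.p. If $a\in G^+$ we are done. Otherwise $a$ lies in $K$ and is rejected there, since a serialisation in $K$ can be appended to one of $G$. An unsatisfiable formula over $2|K|$ variables has a refutation of length at most $2^{2|K|+1}$, and this is $O_p(1)$ by Proposition~\ref{prop:complete}.

Let $c>\e$. Item~3 follows from Proposition~\ref{prop:rejected}. For item~1, consider only labellings that label $G$ with $\lin$, $G^+$ with $\lout$, and $a$ with $\lin$. They are legal outside $K$, and they are legal at $v\in K$ if and only if their restriction to $K$ is. For a clause $D$, let $\mu(D)$ be the least size of a set $T\subseteq K$ such that every such labelling that is legal on $T$ satisfies $D$. The clauses of $\Phi\wedge i_a$ have $\mu\leq1$, and $\mu$ of a resolvent is at most the sum of $\mu$ over its two premises.

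Suppose that $1\leq\mu(D)\leq\varepsilon n$ and let $T$ attain the minimum. Let $B$ consist of $a$ and the core arguments mentioned in $D$. By minimality, for each $v\in T$ one of our labellings is legal on $T\setminus\{v\}$ and falsifies $D$. Let $L_v$ be its restriction to $K$. Changing labels in $K\setminus B$ keeps $a$ labelled $\lin$ and $D$ false, so it cannot make $L_v$ legal on $T$. By Proposition~\ref{prop:repair} and (\ref{eq:sparse}),
\begin{align}
\text{there is a small web with at least $\mu(D)$ attacks and all terminals in $B$.}\label{eq:clauseweb}
\end{align}
Now take any refutation. The empty clause has $\mu\geq1$ and $B=\{a\}$. There is no small web without terminals and $a\notin\Lambda$, so (\ref{eq:clauseweb}) fails and the empty clause has $\mu>\varepsilon n$. The first clause $D$ of the refutation with $\mu(D)>\varepsilon n/2$ is a resolvent when $n$ is large, so $\mu(D)\leq\varepsilon n$. By (\ref{eq:clauseweb}) and item~3 of Proposition~\ref{prop:web} with $\lambda=\varepsilon/2$, this clause has more than $\delta n-1$ literals.

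There are at most $3n$ variables. W.h.p.\ no argument has more than $\log n$ attackers, so the clauses of $\Phi$ have $O(\log n)$ literals. The theorem of Ben-Sasson and Wigderson now gives item~1. None of the events we used depends on $a$ or $\Phi$. For item~2, repeat the proof with two-valued labellings.
\end{proof}

The exception in item~2 is natural. An odd cycle of thin arguments is not attacked from the rest of the core, and so it rules out stable extensions on its own.

SAT-based enumeration of preferred extensions ends with a call which shows that every admissible set is covered by an extension already found \cite{Cerutti:2013}. The list is short by Proposition~\ref{prop:complete}, but this last call is hard.

\begin{corollary}\label{cor:enum}
Let $c>\e$ and let $E_1,\ldots,E_r$ be all preferred extensions. The formula $\Pco\wedge\bigwedge_{j}\bigvee_{v\notin E_j}i_v$ is unsatisfiable, and w.h.p.\ all its resolution refutations have length at least $2^{\gamma n}$.
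\end{corollary}
\begin{proof}
The formula is unsatisfiable because every complete extension lies in some $E_j$. If $a\in K\setminus\Lambda$ is rejected, then $i_a$ is a subclause of each added clause. Replacing clauses by subclauses does not lengthen a shortest refutation, so Theorem~\ref{th:resolution} applies.
\end{proof}

Table~\ref{tbl} collects our results. Both theorems and the corollary remain true if self-attacks are forbidden. This amounts to conditioning on an event whose probability tends to $\e^{-c}$, which preserves statements that hold w.h.p.\ or in the sense of $O_p(1)$, and Proposition~\ref{prop:stable} already includes the condition.

\begin{table}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $c<\e$ & $c>\e$\\
\hline\hline
Number of complete extensions & $O_p(1)$ & $O_p(1)$\\
Size of the core & $O_p(1)$ & $\Theta(n)$\\
Step size needed for a stable extension, if any & $O_p(1)$ & $\Theta(n)$\\
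Resolution length for the hardest rejected argument & $O(n)$ & $2^{\Theta(n)}$\\
\hline
\end{tabular}
\end{center}
\caption{The two phases for fixed $c$. Entries other than $O_p(1)$ hold w.h.p., and the last row refers to $\Pco$.}
\label{tbl}
\end{table}

\section{Discussion}\label{sec:discussion}
We have shown that serialisation and resolution share a sharp threshold on sparse random frameworks. For $c<\e$, serialisation provides explanations in small steps, and reasoning reduces to a bounded core. For $c>\e$, and up to boundedly many arguments, neither serialisations with steps of size $o(n)$ nor resolution proofs of length $2^{o(n)}$ from local encodings decide the acceptability of any argument that the grounded extension leaves open.

The constant $\e$ is known from propagation processes. Karp and Sipser \cite{Karp:1981} found it for leaf removal in undirected random graphs. Holroyd and Martin \cite{Holroyd:2021} show that the normal game on a Poisson Galton--Watson tree has draws exactly when the mean exceeds $\e$. Their drawn positions are the counterpart of our core, and they use forcing paths in a related sense. Propositions~\ref{prop:complete} and~\ref{prop:core} confirm that the size of the core is as the tree predicts. Our theorems concern what can be accepted or refuted inside the core, which depends on its cycles.

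Stable extensions are the kernels of the reversed graph, whose existence in dense random digraphs was studied by Fernandez de la Vega \cite{Vega:1990}. Gao \cite{Gao:2017} proved an existence threshold for stable and preferred extensions in a different random model, and observed an easy--hard--easy pattern experimentally. Wang, Wen, and Mu \cite{Wang:2015} computed the expected number of answer sets of random negative two-literal programs. In our model, their result says that the expected number of stable extensions tends to $1/(1+cp)$. So stable extensions do not exist w.h.p. Our moment computations start from the same kind of exact formula, which is also used for random Boolean networks \cite{Samuelsson:2003}.

The proof of Theorem~\ref{th:resolution} follows the width method of \cite{BenSasson:2001}, in the line of work begun by Chv\'atal and Szemer\'edi \cite{Chvatal:1988}. The closest precedents are the thresholds in proof complexity of Achlioptas, Beame, and Molloy \cite{Achlioptas:2004} for mixtures of 2- and 3-clauses, and of Molloy and Salavatipour \cite{Molloy:2007} for random constraint satisfaction. From them we take the idea that a minimal subformula with small boundary consists of long implication paths, which can be counted. In their models the constraints are drawn independently and the rarity of such paths is a condition on the parameters. Here it emerges only after grounded propagation, and then holds for every $c>\e$. We are not aware of an earlier bound on the sizes of initial sets, or on resolution length, for random argumentation frameworks.

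Several questions remain. We have not treated $c=\e$ or estimated $\varepsilon$ and $\gamma$. Our lower bound says nothing about stronger proof systems, or about the time needed to find a wild extension when one exists. It would also be interesting to study other distributions of the number of attackers. There the analogue of $\varphi\circ\varphi$ can have more than three fixed points, and one extension might require several giant steps in succession.

\section*{Appendix A. Proofs of technical results}
We write $z=1-q$, $\theta=cp$, and $\varphi_n(x)=z^{nx}$. Uniformly on $[0,1]$ we have $\varphi_n=\varphi+O(1/n)$ and $\varphi_n'=\varphi'+O(1/n)$. The letter $\kappa$ denotes positive constants that may change from line to line.

\lemconst*
\begin{proof}[Proof of Lemma~\ref{lem:const}]
From $p=\e^{-\theta}$ we get $\theta\e^\theta=c$, so $\theta-1$ has the sign of $c-\e$. The derivative of $\varphi\circ\varphi$ at $x$ is $cw\e^{-w}$ with $w=c\varphi(x)$. It is at most $c/\e$, which settles the case $c<\e$. It takes the value $1$ at most twice, so by Rolle's theorem there are at most three fixed points.

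Let $c>\e$. The derivative at $p$ is $\theta^2>1$ and $\varphi(\varphi(0))>0$, so there is a fixed point $x_0\in(0,p)$. The third is $y_0=\varphi(x_0)>p$, and $\varphi(\varphi(x))<x$ on $(x_0,p)$. Finally, $\ln(y_0/x_0)=c(y_0-x_0)$. So $1/c$ is the logarithmic mean of $x_0$ and $y_0$, which exceeds their geometric mean.
\end{proof}

For non-negative integers $k=(k_1,\ldots,k_r)$ with sum $n$ and a probability vector $f$, let $\Mult(k;f)=n!\prod_jf_j^{k_j}/k_j!$ be the multinomial probability.

\begin{lemma}\label{lem:mult}
Let $r\leq4$ and $h=\sum_j(\sqrt{k_j/n}-\sqrt{f_j})^2$. Then
\[\Mult(k;f)\leq O(\sqrt n)\,\e^{-nh}\prod_j(1+k_j)^{-1/2}\qquad\text{and}\qquad h\geq\tfrac14\sum_j(k_j/n-f_j)^2.\]
\end{lemma}
\begin{proof}
By Stirling's formula, $m!=\Theta((1+m)^{1/2}(m/\e)^m)$ for $m\geq0$. This gives the first bound with $\sum_j(k_j/n)\ln(k_j/(nf_j))$ in place of $h$. Applying $-\ln t\geq1-t$ to $t=\sqrt{nf_j/k_j}$ shows that this sum is at least $2-2\sum_j\sqrt{f_jk_j/n}=h$. The second bound holds because $\sqrt{k_j/n}+\sqrt{f_j}\leq2$.
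\end{proof}

\propcomplete*
\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Consider labellings with $k_1$, $k_2$, $k_3$ arguments labelled $\lin$, $\lund$, $\lout$, and put $x=k_1/n$ and $y=(k_1+k_2)/n$. The labels prescribed for different arguments are independent, with distribution
\[f=\big(\varphi_n(y),\ \varphi_n(x)-\varphi_n(y),\ 1-\varphi_n(x)\big).\]
So the expected number of complete extensions with profile $(x,y)$ is $\Mult(k;f)$.

Let $\Psi(x,y)=(x-\varphi(y),y-\varphi(x))$. By Lemma~\ref{lem:const}, its zeros in the triangle $0\leq x\leq y\leq1$ are $(p,p)$ and, if $c>\e$, $(x_0,y_0)$. The Jacobian determinants there are $1-\theta^2\neq0$ and $1-\rho^2\neq0$. By compactness $|\Psi|\geq\kappa\Delta$, where $\Delta$ is the distance from $(x,y)$ to the nearest zero. The first and third coordinates of $k/n-f$ agree with those of $\Psi$ up to sign and $O(1/n)$. So Lemma~\ref{lem:mult} gives
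\begin{align}
nh\geq\kappa n\Delta^2-O(1).\label{eq:gauss}
\end{align}
Hence the terms with $\Delta>n^{-1/4}$ sum to $o(1)$, which proves the claim on profiles. It remains to sum over $\Delta\leq n^{-1/4}$.

Near $(x_0,y_0)$, all $k_j$ are $\Theta(n)$. The terms are $O(1/n)\e^{-\kappa n\Delta^2}$, and their sum over the two free parameters is $O(1)$.

Near $(p,p)$, both $k_1$ and $k_3$ are $\Theta(n)$. The mean value theorem gives $nf_2=(\theta+o(1))k_2$. As $\theta\neq1$, the second summand of $h$ shows that $nh\geq\kappa k_2$. Averaging this with (\ref{eq:gauss}), we see that the terms are
\[O(n^{-1/2})\exp\big(-\kappa(k_1-pn)^2/n-\kappa k_2\big).\]
Their sum is $O(1)$, even after multiplication by $1+k_2$. Markov's inequality gives the two bounds in probability.
\end{proof}

\propcore*
\begin{proof}[Proof of Proposition~\ref{prop:core}]
We expose attacks in the order in which arguments are decided, a device familiar from bootstrap percolation \cite{Janson:2012}. Let $M$ be an $n\times n$ matrix of independent bits with mean $q$. Let $m(v)$ be the row of the first $1$ in column $v$, or $\infty$ if there is none. We assign the rows to the arguments, and the row assigned to $u$ lists the arguments that $u$ attacks.

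Start with $I=O=\emptyset$. While some $v\notin I\cup O$ satisfies $m(v)\leq|I|$ or $m(v)>n-|O|$, take the least such $v$. In the first case, add it to $O$ and give it the last free row. In the second case, add it to $I$ and give it the first free row. At the end, assign the remaining rows to the remaining arguments in increasing order.

At all times, $I$ holds the first $|I|$ rows and $O$ the last $|O|$ rows. So the first condition says that $I$ attacks $v$, and the second that all attackers of $v$ lie in $O$. Thus the procedure ends with $I=G$ and $O=G^+$. Moreover, the run can be reconstructed from the resulting framework, and so can $M$. The map from matrices to frameworks is therefore a bijection. It preserves the number of ones, so the framework has the required distribution.

By Hoeffding's inequality, w.h.p.\ $|\{v\mid m(v)>j\}|=n\varphi(j/n)+o(n)$ for all $0\leq j\leq n$. Throughout the run,
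\[I\subseteq\{v\mid m(v)>n-|O|\}\qquad\text{and}\qquad O\subseteq\{v\mid m(v)\leq|I|\},\]
with equality at the end. So $x=|I|/n$ satisfies $x\leq\varphi(\varphi(x))+o(1)$ throughout. As $x$ grows in steps of $1/n$, Lemma~\ref{lem:const} shows that it never reaches $(x_0+p)/2$. At the end $x=\varphi(\varphi(x))+o(1)$, so $x=x_0+o(1)$ and $1-|O|/n=y_0+o(1)$. This gives the sizes of $G$ and $K$.

For the distribution of the core, fix a partition $(I,O,U)$ of $\A$. We have $(G,G^+)=(I,O)$ if and only if (i) $I^+=O$ and $I$ can be ordered so that each member is defended by the earlier ones, and (ii) every member of $U$ has an attacker in $U$. Condition (i) does not involve the attacks within $U$. Condition (ii) is a separate condition on the attackers in $U$ of each member of $U$. The claim follows.
\end{proof}

\propstable*
\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $Z$ be the number of stable extensions. The expected number of those of size $j$ is the probability that a binomial variable with parameters $n$ and $\varphi_n(j/n)$ equals $j$. For $|j-pn|\leq\sqrt n$ its mean is $j+O(\sqrt n)$, so this probability is $\Omega(n^{-1/2})$ by Stirling's formula. Hence $\mathbb{E}Z\geq\kappa$.

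Next consider pairs of sets $E,E'$. Let $k$ list the sizes of $E\cap E'$, $E\setminus E'$, $E'\setminus E$, and the rest. Put $x=|E|/n$, $x'=|E'|/n$, and $w=|E\cup E'|/n$. A set is stable if and only if it consists of the arguments it does not attack. So the expected number of pairs of stable extensions with these sizes is $\Mult(k;f)$, where
\[f_1=\varphi_n(w),\qquad f_2=\varphi_n(x)-\varphi_n(w),\qquad f_3=\varphi_n(x')-\varphi_n(w),\]
and $f_4=1-f_1-f_2-f_3$. Put $g(w)=w+\varphi(w)$ and
\[\Psi(x,x',w)=\big(x-\varphi(x),\ x'-\varphi(x'),\ x+x'-g(w)\big).\]
Up to $O(1/n)$, each coordinate of $\Psi$ is a sum of at most two coordinates of $k/n-f$.

A feasible zero of $\Psi$ has $x=x'=p$, $w\geq p$, and $g(w)=2p$. The function $g$ is strictly convex with $g(p)=2p$, $g'(p)=1-\theta<0$, and $g(2p)>2p$. So the solutions are $p$ and one $w_1\in(p,2p)$, and $g'(w_1)>0$. At both zeros the Jacobian determinant $-(1+\theta)^2g'(w)$ is non-zero. Thus (\ref{eq:gauss}) holds again, with $\Delta$ the distance to these zeros, and it suffices to sum over $\Delta\leq n^{-1/4}$.

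Near $(p,p,w_1)$, all four $k_j$ are $\Theta(n)$, as $p<w_1<2p<2/\e$. The terms are $O(n^{-3/2})\e^{-\kappa n\Delta^2}$, and their sum over the three free parameters is $O(1)$.

Near $(p,p,p)$, we have $k_1,k_4=\Theta(n)$, $nf_2=(\theta+o(1))k_3$, and $nf_3=(\theta+o(1))k_2$. If $k_2\geq k_3$, then $nh\geq(\sqrt{nf_3}-\sqrt{k_3})^2\geq\kappa k_2$ because $\theta>1$. The other case is symmetric. So the terms are
\[O(n^{-1/2})\exp\big(-\kappa(|E|-pn)^2/n-\kappa(k_2+k_3)\big),\]
and their sum is $O(1)$. Hence $\mathbb{E}Z^2=O(1)$.

Let $Z'=Z$ if there is no self-attack and $Z'=0$ otherwise. Given that a fixed set is stable, its members do not attack themselves, and the other self-attacks are still independent with probability $q$. So $\mathbb{E}Z'\geq z^n\,\mathbb{E}Z\geq\kappa$. By the Cauchy--Schwarz inequality, $\Pr(Z'>0)\geq(\mathbb{E}Z')^2/\mathbb{E}Z^2\geq\kappa$.
\end{proof}

\propweb*
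\begin{proof}[Proof of Proposition~\ref{prop:web}]
By Proposition~\ref{prop:core}, we may condition on the set of core arguments and assume that its size is $N=(y_0-x_0+o(1))n$. Put
\[d=\frac{Nq}{1-z^N}\qquad\text{and}\qquad d_1=dz^{N-1}.\]
Since $z^N\to\varphi(y_0)/\varphi(x_0)=x_0/y_0$, we have $d\to cy_0$ and $d_1\to cx_0$, so $\sqrt{dd_1}\to\rho$. Fix $\rho_1>\rho$ and $\tau>1$ with $\tau\rho_1<1$.

A core argument is attacked by $j\geq1$ given core arguments with probability $q^j/(1-z^N)\leq(d/N)^j$. It is thin with a given attacker with probability $d_1/N$. Let $H$ be a set of possible attacks and $X$ a set of vertices of in-degree $1$ in $H$. By independence,
\begin{align}
\Pr(H\text{ is present and all of $X$ are thin})\leq(d/N)^{|H|}(d_1/d)^{|X|}.\label{eq:weight}
\end{align}

We describe a web by its nodes and its links, choosing for each forcing path the parity class that is thin. With $X$ the union of these classes, the right-hand side of (\ref{eq:weight}) is a product of one \emph{weight} per link. A forcing path of length $\ell$ has at least $\ell/2-1$ inner vertices in either class, so it contributes at most $(d/d_1)(\rho_1/N)^\ell$ for large $n$. A link of length $\ell$ therefore has weight at most $(d/d_1)^2(\rho_1/N)^\ell$. For a given ordered pair of ends, there are at most $N^{\ell-1}$ choices of inner vertices and $4\ell$ choices of shape and parities. Summing $\tau^\ell$ times the weight over all these links gives at most
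\[\sum_{\ell\geq1}4\ell\,(d/d_1)^2(\tau\rho_1)^\ell/N\leq C/n\]
for a constant $C$. A sum of products over $m$-element sets of links is at most the $m$-th power of the sum divided by $m!$. Consider the pairs consisting of a set $H$ and a set of $k$ nodes that come from a web with $m$ links. The expected sum of $\tau^{|H|}$ over these pairs is thus at most
\[t(k,m)=\binom nk\frac{(Ck^2/n)^m}{m!}.\]
For $m\geq k$ we use $\binom nk\leq(\e n/k)^k$ and $m!\geq(k/\e)^m$ to get
\begin{align}
t(k,m)\leq(\e^2C)^k(\e Ck/n)^{m-k}.\label{eq:t}
\end{align}
A small web has $1\leq k\leq2\varepsilon_0n$. Choose $\varepsilon_0$ with $2\e C\varepsilon_0\leq1/2$ and $\e^2C(2\e C\varepsilon_0)^{1/4}\leq1/2$. For these $k$,
\[\sum_{m\geq5k/4}t(k,m)\leq2(\e^2C)^k(\e Ck/n)^{k/4}\leq2^{1-k},\]
and the middle expression tends to $0$ for each fixed $k$. By dominated convergence,
\begin{align}
\sum_{1\leq k\leq2\varepsilon_0n}k\sum_{m\geq5k/4}t(k,m)=o(1).\label{eq:dense}
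\end{align}
Finally, in a web with $b$ terminals, summing the degrees of the nodes gives $2m\geq3(k-b)+b$. So $m\geq3k/2-b$, and $k\geq4b$ implies $m\geq5k/4$. By (\ref{eq:dense}), w.h.p.\ every small web has $k<4b$.
\begin{enumerate}
\item For $b=0$ this is impossible.
\item For $b=1$ it leaves $k\leq3$. The integer $m\geq3k/2-1$ then satisfies $m\geq k$. There are $k$ choices of the terminal, so by (\ref{eq:t}) the expected number of such webs is $O(1)$.
\item For $b\leq\delta n$ it leaves $k<4\delta n$. A web with that few nodes and at least $\lambda n$ attacks exists with probability at most
\[\tau^{-\lambda n}\sum_{k<4\delta n}\sum_mt(k,m)\leq\tau^{-\lambda n}\Big(\frac{\e}{4\delta}\Big)^{4\delta n}\e^{16C\delta^2n}.\]
This tends to $0$ if $\delta$ is small enough.\qedhere
\end{enumerate}
\end{proof}

\proprepair*
\begin{proof}[Proof of Proposition~\ref{prop:repair}]
We work within $K$. A \emph{free input} of $v\in T$ is an attacker of $v$ that lies outside $T\cup B$ and attacks no other member of $T$. Its label may be changed at will, and within $T$ this affects legality only at $v$. The labels $\lin$ and $\lout$ are \emph{opposite} to each other, and $\lund$ is opposite to itself.

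Let $H$ be the set of attacks onto $T$ that do not come from free inputs, and let $B'$ be the set of vertices of $H$ in $B$. We prove four claims. If one of them failed, we could make some $L_v$ legal on $T$ without changing it on $B$, contrary to the hypothesis.
\begin{enumerate}
\item \emph{Every $v\in T$ has positive in-degree in $H$.} Otherwise all attackers of $v$ are free inputs, and there is at least one. Give them the label opposite to $L_v(v)$.

\item \emph{Every $v\in T\setminus B$ has positive out-degree in $H$.} Otherwise $v$ attacks no member of $T$, not even itself. Give it the label that $L_v$ prescribes.
\end{enumerate}
The first claim shows $|H|\geq|T|$. A vertex of $H$ outside $T\cup B$ has in-degree $0$ and, not being a free input, out-degree at least $2$. So every vertex outside $B'$ has degree at least $2$. A vertex that is not a node is either a member of $T\setminus B$ with in-degree and out-degree $1$, or a source of out-degree $2$. In particular, it does not have in-degree $2$.
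\begin{enumerate}
\setcounter{enumi}{2}
\item \emph{Every component of $H$ contains a node.} A component without nodes is a cycle with no vertex of in-degree $2$, so it is a directed cycle in $T\setminus B$. Its vertices attack no member of $T$ outside the cycle, and their attackers other than their predecessors are free inputs. Take $L_v$ for some $v$ on the cycle, and relabel the cycle and its free inputs $\lund$.

In the two-valued case we proceed differently. If the cycle is even, label it alternately and label its free inputs $\lout$. If it is odd, some vertex $w$ on it is not thin and so has a free input. Label the free inputs of $w$ with $\lin$ and all other free inputs of the cycle with $\lout$. Then label the cycle alternately, starting with $\lout$ at $w$.

\item \emph{Every link has the form required in Definition~\ref{def:web}.} Between two inner sources of a link there would be an inner vertex of in-degree $2$. So a link is a directed path or consists of two directed paths with a common first vertex. Suppose that one of these, $v_0\to\ldots\to v_\ell$, is not forcing. Then there are $0<i<j<\ell$ with $j-i$ odd such that neither $v_i$ nor $v_j$ is thin. Both therefore have free inputs.

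We modify $L_{v_i}$. Label the free inputs of $v_i$ with $\lin$ and those of $v_{i+1},\ldots,v_{j-1}$ with $\lout$. Label $v_i,\ldots,v_{j-1}$ alternately, starting with $\lout$. Since $j-i$ is odd, $v_{j-1}$ is $\lout$. Keep the label of $v_j$ and give its free inputs the opposite label. The result is legal at $v_i,\ldots,v_j$. No other member of $T$ has been relabelled or has a relabelled attacker, so it is legal on $T$.
\end{enumerate}
Hence $(H,B')$ is a web. The modifications in claims 1, 2, and 4 preserve two-valuedness, so the two-valued statement is proved as well.
\end{proof}

\proprejected*
\begin{proof}[Proof of Proposition~\ref{prop:rejected}]
By Proposition~\ref{prop:complete}, there is $r\geq1$ such that, for large $n$, with probability at least $1-\xi/2$ there are at most $r$ complete extensions. Consider tuples $(L_0,\ldots,L_r)$ of labellings whose $\lin$-sets $I_0,\ldots,I_r$ satisfy $|I_j\setminus I_0|>\varepsilon n$ for all $j\geq1$. The \emph{type} of an argument is its tuple of labels. Call a type, and an argument of that type, \emph{lost} if its entries $1,\ldots,r$ are $\lout$ and its entry $0$ is not.

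Let $k$ list the number of arguments of each type. The prescribed types of the arguments are independent, and their common distribution $f$ depends only on $k$. So the expected number of tuples with counts $k$ in which all labellings are legal everywhere is $\Mult(k;f)$. The prescribed type of $v$ is lost if $v$ has no attacker in $I_0$ and has one in each $I_j\setminus I_0$. The first event is independent of the others, and the others are positively correlated by Harris's inequality. So the lost types have total probability at least
\[z^n(1-z^{\varepsilon n})^r\geq2\eta_1\]
for a constant $\eta_1>0$. If $k$ has at most $\eta_1n$ lost arguments, Hoeffding's inequality gives $\Mult(k;f)\leq\e^{-2\eta_1^2n}$. There are only polynomially many $k$. So w.h.p.\ every such tuple of complete extensions has more than $\eta_1n$ lost arguments.

Now suppose that this event and the conclusions of Theorem~\ref{th:giant} hold, and that there are at most $r$ complete extensions. If none of them is wild, all of $K\setminus\Lambda$ is rejected. Otherwise let $I_0=G$ and let $I_1,\ldots,I_r$ list the wild complete extensions, with repetitions if necessary. A lost argument is attacked by every wild complete extension, so it belongs to none of them and in particular not to $G$. It is not in $G^+$ either, so it lies in $K$. If it is outside $\Lambda$, it belongs to no tame set and is therefore rejected. Since $|\Lambda|=O_p(1)$, any $\eta<\min\{\eta_1,y_0-x_0\}$ has the required property.
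\end{proof}

\end{document}
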